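# The conditional $L_1$-median estimate with a signed kernel: a sharp dimension threshold for uniqueness and continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $R^s\times R^d$, $d\ge2$. Berlinet, Cadre and Gannoun give conditions under which the kernel estimate of the conditional $L_1$-median is almost surely unique and continuous for large $n$. Their kernel is positive. We ask whether it may take negative values, as higher-order kernels do. We consider independent observations with a positive regular density, a smooth compactly supported kernel, and bandwidths $h=n^{-b}$ with $0<b<1/(s+2)$. For smooth norms, including the Euclidean one, the conclusion survives if $d\ge s+3$. If $d\le s+2$ and a nondegeneracy condition holds, then almost surely, for infinitely many $n$, the estimate has no continuous version. Under the same condition the failure probability has exact order $\min\{1,(nh^s)^{s+1-d}\}$. For the $\ell_p$ norms with $1<p<2$ and a nonconstant median, the conclusion fails in every dimension.

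*AMS subject classification.* Primary 62G08; secondary 62H12, 60F15.

*Keywords:* Conditional $L_1$-median, higher-order kernel, uniqueness, counterexample.

## 1. Introduction

Berlinet, Cadre and Gannoun (2001b) extend to strongly mixing responses two properties of the kernel conditional $L_1$-median that they had obtained for independent data (2001a). For any strictly convex norm, the estimate is eventually a uniquely defined continuous function, and it converges uniformly on compact sets. The first property rests on the positivity of the kernel and on the uniqueness theorem of Kemperman (1987). Positivity excludes bias reduction by higher-order kernels, and this note examines how far it can be dispensed with.

Later work on conditional $L_1$-medians keeps the weights nonnegative (Cardot, Cénac and Zitt (2012), Chaouch and Laïb (2013)). Signed weights occur in local Fréchet regression, where Petersen and Müller (2019) assume that the empirical minimizer is unique. In location theory, minimizing a signed sum of distances is the Weber problem with attraction and repulsion, studied as a deterministic nonconvex problem by Drezner and Wesolowsky (1991) and Chen et al (1992). We know of no earlier result that decides whether the signed kernel estimate is eventually unique.

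We find that consistency is unaffected by signs, while uniqueness and continuity depend on $d-s$ and on the norm. Our counterexamples are i.i.d. and satisfy every hypothesis of Berlinet et al (2001b) except the one on the kernel. The positive result is proved for independent observations only. It shows that the counterexamples cannot be extended to higher dimension in that setting.

## 2. Definitions, notation and main results

Let $\|\cdot\|$, also written $N$, be a strictly convex norm on $R^d$, with $d\ge2$, and let $s\geq 1$. We write $|\cdot|$ for Euclidean and operator norms, and $B(x,t)$ for closed Euclidean balls. Fix a closed ball $\mathcal C\subset R^s$ of positive radius. The conditional $L_1$-median $\mu(x)$ minimizes
$$\varphi(a,x)=E\big[\|a-Y\|-\|Y\|\ \big|\ X=x\big].$$
Given a kernel $K$ and a bandwidth $h=h_n$, put
$$m=m_n=nh^s,\qquad K_j(x)=K\Big(\frac{x-X_j}{h}\Big),\qquad F_n(a,x)=\sum_{j=1}^nK_j(x)\big(\|a-Y_j\|-\|Y_j\|\big).$$
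Let $M_n(x)$ be the set of minimizers over $R^d$ of $F_n(\cdot,x)/\sum_jK_j(x)$, taken to be empty if the denominator vanishes. We study two disjoint events.

- $R_n$: for every $x\in\mathcal C$ the set $M_n(x)$ is a single point, which depends continuously on $x$.
- $D_n$: for every $x\in\mathcal C$ the set $M_n(x)$ is nonempty, but no continuous function $\mu_n$ on $\mathcal C$ satisfies $\mu_n(x)\in M_n(x)$ for all $x$.

The probability space is complete, so these sets are measurable by the projection theorem. Theorem 1(i) of Berlinet et al (2001b) asserts that almost surely $R_n$ holds for all large $n$.

We use the following hypotheses.

**(A1)** The $(X_i,Y_i)$ are independent copies of $(X,Y)$, which has a density $g$. For some open set $\mathcal O\supset\mathcal C$, the function $g$ is bounded, continuous and positive on $\mathcal O\times R^d$, and $x\mapsto g(x,\cdot)$ is continuously differentiable from $\mathcal O$ into $L^1(R^d)$.

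**(A2)** $K$ is of class $C^2$, vanishes outside the unit ball, has integral 1 and takes a negative value. Moreover $h_n=n^{-b}$ with $0<b<1/(s+2)$.

**(A3)** Away from the origin, $N$ has locally Hölder continuous second derivatives.

Let $f$ be the density of $X$ and $\Phi(a,x)=f(x)\varphi(a,x)$. Under (A1) and (A3) we shall see that $\mu$ is of class $C^1$ and that the Hessian $H(a,x)$ of $\Phi(\cdot,x)$ is positive definite.

**(A4)** At some interior point $x_0$ of $\mathcal C$, the derivative $D\mu(x_0)$ has rank $q=\min(s,d)$. With $H_0=H(\mu(x_0),x_0)$, some $v$ in the range of $H_0D\mu(x_0)$ satisfies
$$\gamma_0:=\min_{\|z\|=1}\langle z,H_0z\rangle\ <\ \gamma_1:=\min_{\|z\|=1,\ \langle v,z\rangle=0}\langle z,H_0z\rangle .$$

**Comments on hypotheses**

Condition (A2) covers the usual bandwidths $n^{-1/(2k+s)}$ for kernels of order $k\ge2$. Condition (A3) holds for the $\ell_p$ norms with $2\le p<\infty$.

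For the Euclidean norm, the second part of (A4) says that the smallest eigenvalue of $H_0$ is simple, with an eigenvector not orthogonal to the range of $D\mu(x_0)$. We prove no lower bound for smooth norms when (A4) fails, as it does for the Euclidean norm and spherically symmetric conditional laws.

Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on the sample size.

**Theorem 1.** *Assume (A1), (A2) and (A3).*

*i) We have $P(R_n^c)\le C\min\{1,m_n^{s+1-d}\}$. If $d\ge s+3$, then almost surely $R_n$ holds for all large $n$.*

*ii) If (A4) also holds, then $P(D_n)\ge c\min\{1,m_n^{s+1-d}\}$ for large $n$. If moreover $d\le s+2$, then almost surely $D_n$ occurs for infinitely many $n$.*

*iii) For all $s$ and $d$, and every norm satisfying (A3), some law satisfies both (A1) and (A4).*

Thus, under (A1)–(A4) with $d=s+2$, the estimate is unique and continuous with probability tending to one, and yet almost surely fails to be so infinitely often.

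The mechanism is as follows. An observation with negative weight creates a concave cusp, which can split the minimum if the $s$-dimensional surface traced by the estimate passes within about $1/m$ of it. As $n$ grows, this surface moves like a random walk in its $d-s$ normal directions, and the plane is the critical case.

**Theorem 2.** *Let $\|\cdot\|$ be the $\ell_p$ norm with $1<p<2$. Assume (A1), (A2), and that $\mu$ is not constant on $\mathcal C$. Then, for all $s$ and $d$, almost surely $D_n$ holds for all large $n$.*

Together, the two theorems settle the question for the $\ell_p$ norms.

**Corollary 3.** *Let $\|\cdot\|$ be the $\ell_p$ norm with $1<p<\infty$, and assume (A2). The statement "almost surely $R_n$ holds for all large $n$" is true for every law satisfying (A1) if and only if $p\ge2$ and $d\ge s+3$.*

We first check that consistency survives. Besides their condition on the kernel, Berlinet et al (2001b) assume:

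- (H1), a uniform separation of the minimum of $\varphi(\cdot,x)$ over $x\in\mathcal C$;
- (H3), almost sure uniform convergence on $\mathcal C$ of the Nadaraya–Watson estimate of $E[u(Y)|X=x]$, for each bounded Borel $u$;
- (H4), strong mixing of $(Y_i)$, with a constant probability that three consecutive terms are collinear.

Call a sequence of events *overwhelming* if the probabilities of their complements decay faster than any power of $n$.

**Lemma 4.** *Under (A1) and (A2), conditions (H1), (H3) and (H4) hold and $\mu$ is continuous. There is a sequence $\delta_n\to0$ such that, with overwhelming probability, for all $x\in\mathcal C$,*
$$\sum_jK_j(x)>0,\qquad \emptyset\ne M_n(x)\subset B(\mu(x),\delta_n).\tag{1}$$

**Proof.** *Step 1. A uniform deviation bound.* Let $\Xi_\theta$ be functions of one observation, indexed by $\theta$ in a fixed bounded subset of a Euclidean space. Suppose that they are Hölder in $\theta$, with a fixed exponent and a constant at most $n^C$. Suppose also that
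$$|\Xi_\theta|\le\beta,\qquad E\,\Xi_\theta^2\le C\beta h^s,\qquad m/\beta\ge cn^c.$$
Apply Bernstein's inequality on a net of polynomial size. With overwhelming probability,
$$\sup_\theta\Big|\sum_{j\le n}\big(\Xi_\theta(X_j,Y_j)-E\,\Xi_\theta\big)\Big|\le m/\log n,\tag{2}$$
since the exponent in that inequality is at least $cm/(\beta\log^2n)$.

Take $\beta$ constant and use the $L^1$-continuity of $g(x,\cdot)$. For bounded Borel $u$, we find that $m^{-1}\sum_jK_j(x)u(Y_j)$ tends to $\int u(y)g(x,y)dy$ uniformly on $\mathcal C$. The same holds for $|K|$, with an extra factor $\int|K|$. Likewise $F_n/m\to\Phi$ uniformly for bounded $a$ and $x\in\mathcal C$. In each case the error is at most a deterministic $o(1)$ with overwhelming probability. This gives (H3) and the first part of (1). Condition (H4) is immediate.

*Step 2. Localization.* We have $\big|\|a-y\|-\|y\|-\|a\|\big|\le2\min(\|a\|,\|y\|)$. Hence, for $\|a\|\ge t$,
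$$F_n(a,x)/\|a\|\ \ge\ \sum_jK_j(x)-2\sum_j|K_j(x)|\min(1,\|Y_j\|/t).$$
The family $\{g(x,\cdot):x\in\mathcal C\}$ is tight and $f\ge c$ on $\mathcal C$. For a large fixed $t$, Step 1 therefore makes the right side at least $cm$ on $\mathcal C$, with overwhelming probability. As $F_n(0,x)=0$, minimizers exist and satisfy $\|a\|<t$. The same argument bounds $\mu$.

The function $\Phi$ is jointly continuous and convex in $a$, and its minimizer is unique (Kemperman (1987, Theorem 2.17)). By compactness $\mu$ is continuous. By compactness and convexity, $\Phi(a,x)-\Phi(\mu(x),x)$ is bounded below by a positive constant when $x\in\mathcal C$ and $|a-\mu(x)|\ge\delta$, for each $\delta>0$. This gives (H1), and Step 1 then gives (1). □

When (1) holds, $M_n(x)$ is the set of minimizers of $F_n(\cdot,x)$, and the graph of $M_n$ is compact. So $R_n$ holds as soon as every $M_n(x)$ is a single point.

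## 3. Proof of Theorem 1

The proof has eight steps, and $n$ is large throughout. We use three standard devices: smoothing of the norm at the origin, deletion of one or two observations, and the second moment method in the form of Kochen and Stone (1964).

**Step 1. A smoothed criterion.** Put
$$\varepsilon=\frac1{4d},\qquad r=m^{\varepsilon-1}.$$
By (A2), $mh^2$ is a positive power of $n$. Hence $1/m=o(r)$ and $r=o(h)$.

Let $\chi$ be a smooth function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$, and set $\psi_r(z)=\chi(|z|/r)\|z\|$. Then $\psi_r=N$ outside $B(0,r)$, and by homogeneity
$$|\psi_r-N|\le Cr,\qquad|\nabla\psi_r|\le C,\qquad|\nabla^2\psi_r(z)|\le C/\max(|z|,r).$$

Since $d\ge2$ and $g$ is bounded, $\int\nabla^2\psi_r(a-y)g(x,y)dy$ converges uniformly as $r\to0$. It follows that $\nabla_a\Phi$ is of class $C^1$, with partial derivatives
$$H(a,x)=\int\nabla^2N(a-y)g(x,y)dy,\qquad \Lambda(a,x)=\int\nabla N(a-y)\,\partial_xg(x,y)^{T}dy .$$
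For $\theta\ne0$, the function $\langle\theta,\nabla^2N\,\theta\rangle$ is continuous off the origin, nonnegative, and not identically zero. As $g>0$, the matrix $H$ is positive definite. By the implicit function theorem, $\mu$ is of class $C^1$ and $\Lambda(\mu(x),x)=-H(\mu(x),x)D\mu(x)$.

Fix a closed ball $\mathcal Y$ containing the 2-neighbourhood of $\mu(\mathcal C)$. For a set $I$ of at most two indices, define
$$G^I(a,x)=\sum_{j\le n,\ j\notin I}K_j(x)\big(\psi_r(a-Y_j)-\|Y_j\|\big),\qquad S^I=\nabla_aG^I .$$
We omit $I$ when it is empty, and add a subscript $n$ when needed. Let $E_n^I$ be the event that, on $\mathcal Y\times\mathcal C$,
$$|S^I/m-\nabla_a\Phi|+|\partial_aS^I/m-H|+|\partial_xS^I/m-\Lambda|\le\delta_n .$$
It does not depend on the observations indexed by $I$. Let $E_n$ be the event that (1) and all the $E_n^I$ hold, and that
$$\#\{j\le n:\ |X_j-x|\le h,\ |Y_j-a|\le r\}\le\log^2n\qquad\text{for all }(a,x)\in\mathcal Y\times\mathcal C.\tag{3}$$

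If $\delta_n\to0$ slowly enough, $E_n$ is overwhelming. To see this, apply (2) to $S$, $\partial_aS$ and $\partial_xS$, with $\beta=C$, $C/r$ and $C/h^2$ respectively. Their means, divided by $m$, converge uniformly to $\nabla_a\Phi$, $H$ and $\Lambda$. For the last one, write the mean as
$$\iint K(u)\nabla\psi_r(a-y)\,\partial_xg(x-hu,y)^Tdy\,du$$
and use the uniform integrability of an $L^1$-compact family. Deleting two terms changes the normalized sums by at most $C/(mr)=o(1)$. Finally, (3) follows from the binomial tail bound on a net, because the count with doubled radii has mean at most $Cmr^d\le C$.

On $E_n^I$, the eigenvalues of $\partial_aS^I$ lie in $[cm,Cm]$. So $G^I(\cdot,x)$ has a unique minimizer $\nu^I(x)$ in $\mathcal Y$. It lies within $C\delta_n$ of $\mu(x)$, and
$$cm|a-\nu^I(x)|\le|S^I(a,x)|\le Cm|a-\nu^I(x)|\qquad(a\in\mathcal Y).\tag{4}$$
Since $|\partial_xS^I|\le Cm$, the map $\nu^I$ is $C$-Lipschitz on $\mathcal C$. Since the terms of $S$ are bounded, on $E_n$ we have
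$$|\nu^I(x)-\nu^{I'}(x)|\le C/m\qquad(|I|,|I'|\le2).\tag{5}$$

**Step 2. Tubes and crowded pairs.** On $E_n^I$ put
$$T_n^I(t)=\{(x',y):\ |x-x'|\le2h\text{ and }|y-\nu^I(x)|\le t\text{ for some }x\in\mathcal C\}.$$
Off $E_n^I$, let this set be empty.

For $t\le h$, the image of $\mathcal C\cap B(x',2h)$ under $\nu^I$ is covered by $C(h/t)^q$ balls of radius $t$. Indeed, if $s\le d$ we may cover the domain, and if $d<s$ the image has diameter at most $Ch$. Hence, for $i\in I$ and $i\le n$,
$$P\big((X_i,Y_i)\in T_n^I(t)\ \big|\ (X_j,Y_j),\,j\ne i\big)\le Ch^qt^{d-q}.\tag{6}$$
Put $\lambda_n=nh^qm^{q-d}$. This equals $m^{s+1-d}$ if $d\ge s$, and is at least 1 if $d<s$. Thus $\min(1,\lambda_n)=\min(1,m^{s+1-d})$.

Call an ordered pair $(i,j)$ of distinct indices at most $n$ *crowded* if
$$(X_i,Y_i)\in T_n^{\{i,j\}}(3r),\qquad|X_j-X_i|\le2h,\qquad|Y_j-Y_i|\le4r.$$
Let $W_n$ be the number of crowded pairs. Integrating first over $(X_j,Y_j)$ and then using (6), we get
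$$EW_n\le Cn^2h^qr^{d-q}h^sr^d=C\lambda_nm^{\varepsilon(2d-q)+1-d}\le C\lambda_nm^{-1/2}.\tag{7}$$

**Step 3. Local description of $M_n(x)$.** Work on $E_n$, and set
$$J(x)=\{j\le n:\ |X_j-x|\le h,\ |Y_j-\nu(x)|\le2r\}.$$
By (5), any two elements of $J(x)$ form a crowded pair.

By (3), $|F_n-G|\le Cr\log^2n$ on $\mathcal Y\times\mathcal C$. Every $a\in M_n(x)$ therefore satisfies
$$cm|a-\nu(x)|^2\le G(a,x)-G(\nu(x),x)\le Cr\log^2n .$$
As $mr=m^\varepsilon$, this gives $M_n(x)\subset B(\nu(x),r)$.

If $J(x)=\emptyset$, then $F_n(\cdot,x)=G(\cdot,x)$ on this ball, so $M_n(x)=\{\nu(x)\}$.

If $J(x)=\{i\}$, then on the same ball
$$F_n(a,x)=G^i(a,x)+K_i(x)\big(\|a-Y_i\|-\|Y_i\|\big).\tag{8}$$
Comparing $a\in M_n(x)$ with $\nu^i(x)$ gives $cm|a-\nu^i(x)|^2\le C|a-\nu^i(x)|$. Hence, for some constant $C_1$,
$$M_n(x)\subset B(\nu^i(x),C_1/m).\tag{9}$$
Suppose further that $|Y_i-\nu^i(x)|>C_2/m$, where $C_2>C_1$. On the ball in (9), the Hessian of (8) is then at least $cm-Cm/(C_2-C_1)$. We fix $C_2$ so large that this is positive. In this case too, $M_n(x)$ is a single point.

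**Step 4. Proof of i).** By Step 3, if $E_n$ holds and $R_n$ fails, then either $W_n\ge1$, or $(X_i,Y_i)\in T_n^i(C_2/m)$ for some $i\le n$. By (6) and (7), $P(R_n^c)\le C\lambda_n$. This is the first assertion.

For the second, and for later use, put
$$n_k=\lceil k^{1/(1-bs)}\rceil,\qquad\text{so that}\qquad k\le m_{n_k}\le k+1,\quad n_{k+1}-n_k\le Cn_k/k .$$
Let $d\ge s+3$ and $n_k\le n\le n'=n_{k+1}$. Primes mark quantities taken at time $n'$. The ratios $h/h'$ and $r/r'$ are $1+O(1/k)$.

A ball of radius $2h'$ centred in $\mathcal C$ contains on average $O(k)$ of the $X_j$ with $j\le n'$, and $O(1)$ of those with $n_k<j\le n'$. By the binomial tail bound on a net, with overwhelming probability these counts are at most $Ck$ and $\log^2k$ for all such balls.

The functions $|u||\nabla K(u)|$ and $|z||\nabla^2\psi_1(z)|$ are bounded, and $\nabla\psi_r(z)=\nabla\psi_1(z/r)$. So corresponding terms of $S_n$ and $S_{n'}$ differ by $O(1/k)$, and both vanish when $|X_j-x|>2h'$. Consequently, almost surely for large $k$ and all such $n$, we have $|S_n-S_{n'}|\le C\log^2k$ on $\mathcal Y\times\mathcal C$. By (4),
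$$\sup_{\mathcal C}|\nu_n-\nu_{n'}|\le Ck^{-1}\log^2k=o(r').$$

If $R_n$ fails for one of these $n$, then some $J(x)$ is nonempty at time $n$. By the last bound and (5), $(X_i,Y_i)\in T^i_{n'}(3r')$ for some $i\le n'$. By (6), this event has probability at most
$$Cm'(r')^{d-s}\le Ck^{-2+3\varepsilon}.$$
This is summable in $k$, and the Borel–Cantelli lemma completes the proof of i).

**Step 5. A single observation forces a jump.** From now on assume (A4). Choose $u_0$ and $\rho,\kappa>0$ with $K\le-\kappa$ on $B(u_0,\rho)$. The matrix $\Lambda_0=\Lambda(\mu(x_0),x_0)=-H_0D\mu(x_0)$ has rank $q$, and $v=\Lambda_0\xi$ for some $\xi\in R^s$. Let $\mathcal L$ be the orthogonal complement of the kernel of $\Lambda_0$, and choose $\sigma>0$ with $|\Lambda_0u|\ge\sigma|u|$ on $\mathcal L$.

Take $\eta\in(0,1)$ so small that $V=B(x_0,\eta)$ lies in the interior of $\mathcal C$ and
$$|\Lambda(a,x)-\Lambda_0|\le\sigma/4\qquad\text{whenever }x\in V\text{ and }\operatorname{dist}(a,\mu(V))\le\eta.\tag{10}$$
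Let $A_{n,i}$ be the event that $E_n^i$ holds and that
$$|Y_i-\nu^i(x)|\le\eta/m\qquad\text{for some }x\in V\cap B(X_i+hu_0,\rho h).$$

*Claim. If $\eta$ is small enough, $E_n\cap A_{n,i}$ holds, and no pair $(i,j)$ is crowded, then $D_n$ holds.*

Take $x$ as in the definition of $A_{n,i}$. Put $w=-K_i(x)\in[\kappa,\sup|K|]$, and $x_t=x+t\xi/m$ for $|t|\le1$. Then
$$K_i(x_t)=-w+O(1/(mh)),\qquad|Y_i-\nu(x_t)|\le C/m.$$
So $i\in J(x_t)$. As no pair $(i,j)$ is crowded, $J(x_t)=\{i\}$. By (5) and (9), $M_n(x_t)\subset B(Y_i,L/m)$, where $L$ does not depend on $\eta$.

Let $e$ attain $\gamma_0$ in (A4), and put $z_*=we/\gamma_0$. Enlarge $L$ so that $|z_*|\le L$ for all possible $w$. Since $\gamma_1>\gamma_0$, we have $\langle v,e\rangle\ne0$.

By (4), $|S^i(Y_i,x)|\le C\eta$. Also $|Y_i-\mu(x_0)|\le C\eta+o(1)$. Apply Taylor's formula to $G^i$ in (8), using the bounds that define $E_n^i$. Uniformly in $|z|\le L$ and $|t|\le1$, we obtain
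$$\Big|m\big[F_n(Y_i+z/m,x_t)-F_n(Y_i,x_t)\big]-\Psi_t(z)\Big|\le\omega(\eta)+o(1),\tag{11}$$
where $\omega(\eta)\to0$ as $\eta\to0$, and
$$\Psi_t(z)=t\langle v,z\rangle+\tfrac12\langle z,H_0z\rangle-w\|z\| .$$
This function satisfies
$$\begin{aligned}
\min_\pm\Psi_t(\pm z_*)&=-\frac{w^2}{2\gamma_0}-\frac{|t|\,w\,|\langle v,e\rangle|}{\gamma_0},\\
\Psi_t(z)&\ge-\frac{w^2}{2\gamma_1}\quad\text{if }\langle v,z\rangle=0,\\
\Psi_t(z)&\ge-\frac{w^2}{2\gamma_0}\quad\text{if }t\langle v,z\rangle\ge0 .
\end{aligned}$$
Fix $\eta$ so that $2\omega(\eta)$ is smaller than both $\frac{\kappa^2}2(\gamma_0^{-1}-\gamma_1^{-1})$ and $\kappa|\langle v,e\rangle|/\gamma_0$.

By (11), every $a\in M_n(x_t)$ then has $\langle v,a-Y_i\rangle\ne0$. This quantity is negative when $t=1$ and positive when $t=-1$. The intermediate value theorem excludes a continuous selection along $(x_t)$, which proves the claim.

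Now put
$$Z_n=1_{E_n}\sum_{i\le n}1_{A_{n,i}},\qquad Z_n'=(Z_n-W_n)_+ .$$
By the claim, $Z_n'>0$ implies $D_n$.

**Step 6. Moments.** By (6), $P(A_{n,i})\le C\lambda_n/n$. For the reverse bound, condition on the other observations and suppose that $E_n^i$ holds. Let $x,x'\in V$ with $x-x'\in\mathcal L$. Integrating $\partial_xS^i$ along the segment $[x,x']$ and using (10) gives
$$|S^i(\nu^i(x),x')|\ge\tfrac12\sigma m|x-x'|.$$
By (4), $|\nu^i(x)-\nu^i(x')|\ge c|x-x'|$.

With probability at least $c$, the point $X_i+hu_0$ lies in $B(x_0,\eta/2)$. Consider the $q$-dimensional disc of radius $\rho h$ centred at this point and parallel to $\mathcal L$. It lies in $V$, and contains $c(hm)^q$ points at mutual distances at least $1/m$. Their images under $\nu^i$ are $c/m$-separated. The values of $Y_i$ for which $A_{n,i}$ holds thus fill a volume at least $c(hm)^qm^{-d}$ in $\mathcal Y$, where $g\ge c$. Hence $P(A_{n,i})\ge c\lambda_n/n$. Since $E_n$ is overwhelming, (7) gives
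$$EZ_n'\ge c\lambda_n.\tag{12}$$

Next let $n\le n'$, $i\le n$, $j\le n'$ and $i\ne j$. On $E_n\cap A_{n,i}\cap E_{n'}\cap A_{n',j}$, inequality (5) gives
$$(X_i,Y_i)\in T_n^{\{i,j\}}(C/m),\qquad(X_j,Y_j)\in T_{n'}^{\{i,j\}}(C/m').$$
Neither tube depends on observation $i$ or observation $j$. So, by (6),
$$P(E_n\cap A_{n,i}\cap E_{n'}\cap A_{n',j})\le C\,\frac{\lambda_n}{n}\,\frac{\lambda_{n'}}{n'}.\tag{13}$$
In particular $EZ_n^2\le C(\lambda_n+\lambda_n^2)$. By the Cauchy–Schwarz inequality,
$$P(D_n)\ge(EZ_n')^2/EZ_n^2\ge c\min(1,\lambda_n).$$
This is the first assertion of ii).

The event $\limsup D_n$ is invariant under finite permutations of the observations. By the zero-one law of Hewitt and Savage (1955), it suffices to show that its probability is positive. For $d\le s+1$ this follows from $P(D_n)\ge c$.

**Step 7. The critical case $d=s+2$.** Here $\lambda_n=1/m$ and $\mathcal L=R^s$. Let $n=n_k$ and $n'=n_l$, with $l>k$ and $k$ large. We shall prove that, for $i\le n$,
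$$P(A_{n,i}\cap A_{n',i})\le\frac{C}{l-k}P(A_{n,i})+C(n')^{-3}.\tag{14}$$
We may assume $l-k\ge3$. Put $\tau=(n'-n)(h')^s$, so that $\tau\ge m'-m\ge l-k-1\ge2$.

Let $\mathcal F$ be generated by the first $n$ observations. It contains $A_{n,i}$. Write
$$S^i_{n'}(Y_i,x)=\bar S(x)+\Theta(x),\qquad\bar S(x)=E\big[S^i_{n'}(Y_i,x)\,\big|\,\mathcal F\big].$$

*(a) The conditional mean.* We always have $|\partial_xS^i_{n'}|\le C(n')^2$. Hence, when $Y_i\in\mathcal Y$,
$$|\partial_x\bar S(x)/m'-\Lambda(Y_i,x)|\le\delta_{n'}+C(n')^2P\big((E^i_{n'})^c\,\big|\,\mathcal F\big).$$
By Markov's inequality, the conditional probability is at most $(n')^{-3}$ outside an $\mathcal F$-measurable event of probability $O((n')^{-3})$. We discard this event. On the rest of $A_{n,i}$, (10) gives
$$|\bar S(x)-\bar S(x')|\ge\tfrac12\sigma m'|x-x'|\qquad(x,x'\in V).$$
Let $\Gamma$ be a fixed maximal $1/m'$-separated subset of $V$. Then
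$$\#\{x\in\Gamma:\ |\bar S(x)|\le u\}\le C(1+u)^s\qquad(u\ge0).\tag{15}$$
On $A_{n',i}$, by (4) and the bound $|\partial_xS_{n'}^i|\le Cm'$, some $x\in\Gamma$ satisfies $|\bar S(x)+\Theta(x)|\le C_3$, where $C_3$ is a constant.

*(b) The fluctuation.* Given $\mathcal F$, with $Y_i=y\in\mathcal Y$, the vector $\Theta(x)$ is the centred sum of $n'-n$ independent copies of the bounded vector
$$\zeta=K\big((x-X)/h'\big)\nabla\psi_{r'}(y-Y).$$
For $\theta\in R^d$, the lower bound for $g$ on compact sets gives
$$E\langle\theta,\zeta\rangle^2\ge c(h')^s\int_{1\le|z|\le2}\langle\theta,\nabla N(z)\rangle^2dz\ge c(h')^s|\theta|^2 .$$
The last inequality holds because $\nabla N$ is continuous and homogeneous of degree zero, and $\langle\theta,\nabla N(\theta)\rangle=\|\theta\|$. Also $|E\zeta|\le C(h')^s$ and $E|\zeta|^2\le C(h')^s$. So the covariance matrix of $\zeta$ has its eigenvalues in $[c(h')^s,C(h')^s]$.

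Let $\tilde\zeta$ be an independent copy of $\zeta$. As $\zeta$ is bounded, there is $c_0>0$ such that, for $|\theta|\le c_0$,
$$|Ee^{\mathrm i\langle\theta,\zeta\rangle}|^2=1-E\big(1-\cos\langle\theta,\zeta-\tilde\zeta\rangle\big)\le1-c(h')^s|\theta|^2 .$$

We use the concentration inequality of Esseen (1966); see also Tao and Vu (2006, Lemma 7.17). It states that every random vector $U$ in $R^d$ satisfies
$$\sup_zP(|U-z|\le C_3)\le C(d,c_0,C_3)\int_{|\theta|\le c_0}|Ee^{\mathrm i\langle\theta,U\rangle}|\,d\theta .$$
Split $\Theta(x)$ into two independent centred sums $\Theta_1$ and $\Theta_2$, each containing at least a third of the terms. Conditionally on $\mathcal F$, Esseen's and Bernstein's inequalities give, for $j=1,2$,
$$\sup_zP(|\Theta_j-z|\le C_3)\le C\tau^{-d/2},\qquad P(|\Theta_j|\ge u)\le Ce^{-cu/\sqrt\tau}.$$

If $|z|\ge2C_3$ and $|\Theta(x)-z|\le C_3$, then one of the two sums has length at least $|z|/4$. Apply the second bound to that sum and the first bound to the other. For $|z|<2C_3$ the first bound alone suffices. Thus, for all $z$,
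$$P\big(|\Theta(x)-z|\le C_3\,\big|\,\mathcal F\big)\le C\tau^{-d/2}e^{-c|z|/\sqrt\tau}.$$
Take $z=-\bar S(x)$ and sum over $x\in\Gamma$, using (15). On the retained part of $A_{n,i}$,
$$P(A_{n',i}\,|\,\mathcal F)\le C\tau^{-d/2}\sum_{j\ge1}(j\sqrt\tau)^se^{-cj}\le C\tau^{(s-d)/2}=C/\tau .$$
This proves (14).

*(c) Conclusion.* Summing (13) and (14) over the indices, and using $n_l\ge l$, we get
$$E\,Z_{n_k}Z_{n_l}\le\frac C{kl}+\frac C{k(l-k)}+\frac C{l^2}\le\frac C{k(l-k)} .$$
Also $EZ_{n_k}^2\le C/k$. Let $U=\sum_{k=k_1}^{k_2}Z'_{n_k}$, with $k_1$ large. These bounds and (12) give
$$EU\ge c\log(k_2/k_1),\qquad EU^2\le C\log^2k_2,$$
with constants independent of $k_1$ and $k_2$. Apply the Cauchy–Schwarz inequality and let $k_2\to\infty$. We obtain $P\big(\bigcup_{k\ge k_1}D_{n_k}\big)\ge c$ for every $k_1$. Hence $P(\limsup D_n)>0$, which completes the proof of ii).

**Step 8. Proof of iii).** Let $z_0$ minimize $N$ on the Euclidean unit sphere. The function $\|z\|-\|z_0\||z|$ is nonnegative and vanishes at $z_0$. So $\nabla^2N(z_0)$ is positive definite on $z_0^\perp$. By homogeneity, $\nabla^2N(z_0)z_0=0$.

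Take $X$ standard Gaussian and $Y=AX+\zeta$. Here $A$ is a $d\times s$ matrix, and $\zeta$ is independent of $X$, with law the equal mixture of the two Gaussian laws with means $\pm z_0$ and covariance $t^2I$. Then (A1) holds, and $\mu(x)=Ax$ by symmetry.

At any interior point $x_0$ of $\mathcal C$, the matrix $H_0=f(x_0)E\nabla^2N(\zeta)$ does not depend on $A$. It tends to $f(x_0)\nabla^2N(z_0)$ as $t\to0$. For this limit and $v=z_0$ we have $\gamma_0=0<\gamma_1$. So $\gamma_0<\gamma_1$ for a small fixed $t$. Now choose $A$ of rank $q$ whose range contains $H_0^{-1}z_0$. Then (A4) holds. □

## 4. Proof of Theorem 2

Choose $u_0$ and $\rho$ with $K<0$ on $B(u_0,\rho)$. Denote the first coordinate of a vector $y$ by $y^{(1)}$. After permuting coordinates, we may assume that $\mu^{(1)}(x'')>\mu^{(1)}(x')$ for some $x',x''\in\mathcal C$. Divide the segment $[x',x'']$ into $O(1/h)$ pieces of length at most $\rho h/2$.

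Suppose that (1) holds and that $\mu_n$ is a continuous selection of $M_n$. For large $n$, the function $\mu_n^{(1)}$ increases by at least a fixed amount between $x'$ and $x''$. It therefore increases by at least $2c_1h$ over some piece $[z,z']$, where $c_1>0$ is a constant. Its range on this piece contains an interval $[jc_1h,(j+1)c_1h]$, with $j$ an integer and $|j|\le C/h$.

Consider the $O(h^{-2})$ deterministic sets
$$B(z-hu_0,\rho h/2)\times\{y:\ jc_1h\le y^{(1)}\le(j+1)c_1h\},$$
indexed by the division points $z$ and the integers $|j|\le C/h$. Each has probability at least $ch^{s+1}$, and $nh^{s+1}$ is a positive power of $n$. So almost surely, for all large $n$, each of them contains an observation.

It follows that there are an index $i$ and a point $x\in[z,z']$ such that $K_i(x)<0$ and $a=\mu_n(x)$ satisfies $a^{(1)}=Y_i^{(1)}$.

Let $e_1$ be the first basis vector, and consider the second difference
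$$\Delta(t)=F_n(a+te_1,x)+F_n(a-te_1,x)-2F_n(a,x).$$
Almost surely the numbers $Y_j^{(1)}$ are distinct. Each term with $j\ne i$ is then smooth in $t$ near 0, and contributes $O(t^2)$. With $\beta=\|a-Y_i\|$, the term $i$ contributes
$$2K_i(x)\big[(|t|^p+\beta^p)^{1/p}-\beta\big]\le-c'|t|^p$$
for small $t$ and some $c'>0$. Since $p<2$, we get $\Delta(t)<0$ for small $t\ne0$. This contradicts the minimality of $a$.

By Lemma 4, almost surely (1) holds for all large $n$. Hence so does $D_n$. □
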